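# A Short Proof of the Robust Bloom Filter Bound, with a Corrected Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the guarantee of Cissé, Usunier, Artières and Gallinari for Robust Bloom Filters: when labels form mutually exclusive clusters, the expected number of wrong labels is at most twice the number of wrong bits. The proof consists of two counts, with no case distinction and no optimization. One hypothesis needs a correction. Read literally, the original pairwise condition on the codes is too weak, and the bound can fail for every decoder. We assume instead that no label has all its bits covered by another cluster, which is true of all the filters built in the original paper. For codes of equal weight that are disjoint within each cluster, we show that this condition is also necessary for the guarantee.

## 1 Introduction

In multilabel classification (MLC), an input must be mapped to a subset of $L$ possible labels. Training one classifier per label is expensive when $L$ is large. Cissé et al. [3] proposed to store the label set in a Bloom filter [2] of $B\ll L$ bits and to train one classifier per bit. Since a bit then serves many labels, a single mistake could corrupt many of them. Their main theorem states that this does not happen when the labels form clusters that never occur together and the codes are suitably chosen: the decoder makes, in expectation, at most two label errors per bit error.

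The decoder first selects a cluster, then predicts labels inside it. The argument sketched in [3] treats correct and incorrect selections separately, and in the second case maximizes a ratio over an auxiliary count. We follow a single quantity instead, the number of true labels left outside the selected cluster, which we call *stranded*. With $K$ bits per label, a wrong bit costs at most $1/K$ and a stranded label at most $2-1/K$. By the triangle inequality, there are no more stranded labels than wrong bits. Adding the two costs gives the constant 2.

We do not prove the theorem under the literal wording of [3], because it is false under that wording. The printed hypothesis limits the overlap between a label and each *label* of another cluster, whereas the argument needs a limit on its overlap with that *whole cluster*. The hash functions constructed in [3] satisfy the stronger condition, so their method is unaffected. Moreover, the correction discards no valid instance: among the encodings allowed by the printed statement, our proof covers exactly those for which the guarantee is true.

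Section 2 fixes the notation. Section 3 contains the theorem, its complete proof and a comparison with earlier work. Section 4 shows that the corrected condition is necessary and that the constant is optimal for this decoder.

## 2 Bloom Filters as a Reduction to Binary Classification

**Framework** Let $\mathcal L$ be a set of $L$ labels, and let $\mathcal D$ be a distribution over pairs $(x,y)$, where $x$ is an input and $y\subseteq\mathcal L$. We identify a vector of $B$ bits with the set of positions where it equals 1. A reduction consists of an encoding $\mathbf e(y)\subseteq\{1,\dots,B\}$, a predictor $\hat{\mathbf e}(x)\subseteq\{1,\dots,B\}$ of that encoding, and a decoder $d$ that returns a label set. Writing $\Delta$ for the symmetric difference, the label and bit losses are

$$
\mathbb H^L(d\circ\hat{\mathbf e})=\frac1L\,\mathbb E\,\big|d(\hat{\mathbf e}(x))\,\Delta\,y\big|,
\qquad
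\mathbb H^B(\hat{\mathbf e})=\frac1B\,\mathbb E\,\big|\hat{\mathbf e}(x)\,\Delta\,\mathbf e(y)\big|. \tag{1}
$$

The expectations are over $(x,y)\sim\mathcal D$ and the randomness of the decoder.

**Bloom Filters** Each label $\ell$ receives a set $h(\ell)$ of exactly $K\ge1$ bits, and a label set is encoded by $\mathbf e(y)=\bigcup_{\ell\in y}h(\ell)$. All encodings below have this form.

## 3 From Stranded Labels to Robust Decoding

### 3.1 Label Clustering

We are given a partition of $\mathcal L$ into nonempty clusters $\mathcal L_1,\dots,\mathcal L_P$. As in [3], they are assumed to be *mutually exclusive*:

$$
\mathbb P_{(x,y)\sim\mathcal D}\big(y\subseteq\mathcal L_p\text{ for some }p\big)=1. \tag{2}
$$

We write $C_p=\mathbf e(\mathcal L_p)$ for the set of bits used by cluster $p$.

### 3.2 Hash functions and decoding

**Hash functions** The two conditions printed in [3] are, in our notation:

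- **Condition 1.** Within each cluster, the sets $h(\ell)$ are pairwise disjoint.
- **Condition 2.** If $\ell$ and $\ell'$ lie in different clusters, then $|h(\ell)\cap h(\ell')|\le K-1$.

We keep the first and replace the second by:

- **Condition 2\*.** If $\ell\notin\mathcal L_p$, then $|h(\ell)\cap C_p|\le K-1$.

The construction of [3] divides the bits into disjoint batches. The $r$-th labels of the various clusters receive distinct $K$-subsets of the $r$-th batch. A cluster has at most one label per batch, so Condition 1 holds. For the same reason, $h(\ell)$ meets at most one code of any other cluster, and differs from that code, so Condition 2\* holds.

**Decoding and Robustness** Given $Z=\hat{\mathbf e}(x)$, the decoder of [3] proceeds in two steps:

a. Select a cluster $\hat p$ that maximizes the score $|Z\cap C_p|$.

b. Output each $\ell\in\mathcal L_{\hat p}$ with probability $|Z\cap h(\ell)|/K$, and output no other label.

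The rule for breaking ties is arbitrary. It may be randomized and may depend on $x$.

**Theorem 1** *Assume that the clusters satisfy (2), that the encoding satisfies Conditions 1 and 2\*, and that $d$ follows steps a and b. Then, for every predictor $\hat{\mathbf e}$,*

$$
\mathbb H^L(d\circ\hat{\mathbf e})\le\frac{2B}{L}\,\mathbb H^B(\hat{\mathbf e}).
$$

*Proof* Fix $(x,y)$ with $y$ inside one cluster, and fix the outcome $\hat p$ of step a. Let $T=\mathbf e(y)$, $Z=\hat{\mathbf e}(x)$ and $C=C_{\hat p}$. Let $N=|T\,\Delta\,Z|$ be the number of wrong bits, and $m=|y\setminus\mathcal L_{\hat p}|$ the number of stranded labels.

A cluster containing $y$ scores at least $|Z\cap T|$, so step a ensures $|Z\setminus C|\le|Z\setminus T|$. Each stranded label has a bit outside $C$ (Condition 2\*), and these bits are distinct (Condition 1). Hence

$$
m\le|T\setminus C|\le|T\setminus Z|+|Z\setminus C|\le|T\setminus Z|+|Z\setminus T|=N. \tag{3}
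$$

Each bit of $C$ belongs to exactly one label $\ell\in\mathcal L_{\hat p}$ (Condition 1). Call it *misleading* if its predicted value differs from $\mathbf 1_{\{\ell\in y\}}$. Step b errs on $\ell$ with probability $1/K$ times its number of misleading bits. A bit of $\ell$ that belongs to no stranded label has true value $\mathbf 1_{\{\ell\in y\}}$, so it misleads only if it is wrong. There are thus at most $N+(K-1)m$ misleading bits (Condition 2\*). The only errors outside $\mathcal L_{\hat p}$ are the stranded labels, so by (3),

$$
\mathbb E\,|d(Z)\,\Delta\,y|\le m+\frac{N+(K-1)m}{K}\le 2N. \tag{4}
$$

Averaging over $\hat p$ and $(x,y)$ and dividing by $L$ gives the result. □

### 3.3 Relation to Earlier Work

The method and the bound are due to Cissé et al. [3], whose sketch is the only earlier proof we know of. It already contains the cost $1/K$ of a wrong bit, the overlap cost $(K-1)/K$ of a true label, and the claim that selecting the wrong cluster requires at least $|y|$ wrong bits. That claim is inferred there from Condition 2, which does not imply it. Our simplification is to derive the claim by the single chain (3), and to add the costs in one inequality (4) that holds whichever cluster is selected. This removes the two cases, the auxiliary count and the maximization of a ratio.

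The chain (3) adapts the classical triangle-inequality argument for minimum-distance decoding, familiar in learning from error-correcting output codes [5, 1]. Condition 2\* is the cover-free property of superimposed codes [7], required only for unions within a cluster. Codes tailored to a prescribed family of possible sets are studied in group testing [6, 4]. Ubaru and Mazumdar [8] obtain Hamming loss bounds for MLC from group testing, with other codes and another decoder. No result from these works is used in our proofs.

## 4 Limits of the Guarantee

**The pairwise condition is insufficient** Take $K=2$ and $B=L=4$. Give the two labels of $\mathcal L_1$ the codes $\{1,2\}$ and $\{3,4\}$, and those of $\mathcal L_2$ the codes $\{1,3\}$ and $\{2,4\}$. Conditions 1 and 2 hold. Let there be a single input $x$, let $y$ be $\mathcal L_1$ or $\mathcal L_2$ with equal probability, and let $\hat{\mathbf e}(x)=\{1,2,3,4\}$. Then (2) holds and $\mathbb H^B=0$. However, each label is present with probability $1/2$, so every decoder has $\mathbb H^L=1/2$.

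**The corrected condition is necessary** More generally, the guarantee fails whenever Condition 2\* does.

**Proposition 2** *Fix a partition, an encoding satisfying Condition 1, and any tie-breaking rule for step a. The bound of Theorem 1 holds for all predictors and all distributions satisfying (2) if and only if Condition 2\* holds.*

*Proof* Sufficiency is Theorem 1. Conversely, suppose that $h(\ell)\subseteq C_q$ for some $\ell\in\mathcal L_p$ with $p\ne q$. We use distributions with a single input $x$.

If $C_p=C_q$, let $y$ be $\mathcal L_p$ or $\mathcal L_q$ with equal probability, and let $\hat{\mathbf e}(x)=C_p$. Then $\mathbb H^B=0<\mathbb H^L$.

Otherwise, we may assume that there is a bit $j\in C_q\setminus C_p$. Indeed, if $C_q\subsetneq C_p$, we exchange the two clusters and take for $\ell$ any label of the smaller one. Let $y=\{\ell\}$ and $\hat{\mathbf e}(x)=h(\ell)\cup\{j\}$, so that exactly one bit is wrong. Cluster $p$ scores $K$, while cluster $q$ scores $K+1$, the largest possible value. The selected cluster therefore differs from $p$ and scores $K+1$. The decoder misses $\ell$ and outputs $(K+1)/K$ wrong labels in expectation, for a total of $2+1/K>2$ errors. □

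**The constant is optimal** Fix $K,m\ge1$ and consider two clusters of $m+1$ labels, encoded on $m+1$ batches of $K+1$ bits. In each batch, the label of $\mathcal L_1$ takes the first $K$ bits and the label of $\mathcal L_2$ takes the last $K$. Let $y$ consist of the first $m$ labels of $\mathcal L_1$. Let $Z$ consist of the first $m$ batches together with the last bit of the last batch, so that $m+1$ bits are wrong.

The scores are $Km$ and $Km+1$, so $\mathcal L_2$ is selected and the expected number of label errors is $2m+1/K$. The ratio $(2m+1/K)/(m+1)$ tends to 2 as $m$ grows. For this decoder, no smaller constant is valid for all filter sizes, whatever the value of $K$ and the tie-breaking rule.

## References

[1] E. L. Allwein, R. E. Schapire, and Y. Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.

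[2] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7):422–426, 1970.

[3] M. Cissé, N. Usunier, T. Artières, and P. Gallinari. Robust Bloom filters for large multilabel classification tasks. In *Advances in Neural Information Processing Systems 26*, pages 1851–1859, 2013.

[4] A. De Bonis. Group testing in arbitrary hypergraphs and related combinatorial structures. arXiv:2307.09608, 2023.

[5] T. G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 2:263–286, 1995.

[6] M. Gonen, M. Langberg, and A. Sprintson. Group testing on general set-systems. arXiv:2202.04988, 2022.

[7] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

[8] S. Ubaru and A. Mazumdar. Multilabel classification with group testing and codes. In *Proceedings of the 34th International Conference on Machine Learning*, PMLR 70, pages 3492–3501, 2017.
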